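# Node-Weighted Group Steiner Forest in Planar Graphs with Groups on Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demaine, Hajiaghayi, and Klein studied two problems in planar graphs: node-weighted Steiner forest, and group Steiner tree with groups on distinct faces. We consider their common generalization. The input is a planar embedded graph with node weights, groups on distinct faces, and sets of groups called nets. The goal is a minimum-weight subgraph that has, for each net, a component meeting all the groups of that net. We give a deterministic polynomial-time constant-factor approximation algorithm. To our knowledge, only polylogarithmic ratios were known, even for edge weights and nets of two groups. The algorithm extends to the prize-collecting version.

With edge weights, each of the two original problems has an approximation scheme. We show that their common generalization has none unless P = NP, and that its flow relaxation has integrality gap $\Omega(\log k/\log\log k)$ for $k$ nets of two groups.

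## 1 Introduction

The network Steiner tree problem has two classical extensions. In *Steiner forest*, there are several sets of nodes to connect. In *group Steiner tree*, there is one set to connect, but each of its members may be reached at any node of a given group.

Demaine, Hajiaghayi, and Klein [11] treated both extensions in planar graphs. For Steiner forest with node weights, they obtained a 6-approximation by the primal-dual method. For group Steiner tree with edge weights and groups on distinct faces, they obtained an $O(\log n\,\mathrm{polyloglog}\,n)$-approximation by embedding into spanning trees. The faces model circuit components, which a wire can reach anywhere on their boundaries.

It is natural to ask for both kinds of flexibility at once. An instance of *planar group Steiner forest* consists of

- a planar embedded graph with nonnegative integer weights on nodes, edges, or both;
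- node sets called *groups*, each lying on the boundary of its own face; and
- a list of *nets*, each a set of at least two groups.

A subgraph *satisfies* a net if one of its components meets every group of the net. The goal is a minimum-weight subgraph satisfying all nets. A group may belong to any number of nets and, as in Steiner forest, different nets may share a component.

A single net gives planar group Steiner tree. One-node groups give planar Steiner forest, because drawing a loop at a node gives it a face of its own.

The combination has a new feature: connectivity between groups is not transitive. One component may join $g_1$ to $g_2$ while another, on the far side of the face of $g_2$, joins $g_2$ to $g_3$. So overlapping nets cannot be merged. Nevertheless, a constant ratio is achievable.

**Theorem 1.** *Planar group Steiner forest, with node and edge weights and groups on distinct faces, has a deterministic polynomial-time $O(1)$-approximation algorithm.*

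The constant in our proof is large, just under 41,000, and we have not tried to reduce it. The proof uses planarity throughout, and we leave other minor-closed families open.

**1.1 More General Demands.** Define a *demand* to be a list of at most $q$ nets together with a nonnegative integer or infinite penalty. The penalty is incurred if no net on the list is satisfied. The case $q=1$ is the prize-collecting version of the problem.

**Theorem 2.** *In the setting of Theorem 1, minimizing weight plus penalties for demands of at most $q$ nets has a deterministic polynomial-time $O(q)$-approximation algorithm.*

**1.2 Lower Bounds.** With edge weights, polynomial-time approximation schemes are known for planar Steiner forest [6] and for planar group Steiner tree [5]. These two results have no common extension.

**Theorem 3.** *Edge-weighted planar group Steiner forest has no polynomial-time approximation scheme unless P = NP, even when every group has two nodes and every net has two groups. Under the Unique Games Conjecture, this case is NP-hard to approximate within $4/3-\delta$ for every fixed $\delta>0$.*

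When every net has two groups, the *flow relaxation* asks for the cheapest edge capacities that support, for each net separately, a unit flow between its groups. For planar Steiner forest this relaxation has constant integrality gap, as does its node-weighted analogue [11]. It cannot be used to prove Theorem 1 (see Appendix A).

**Theorem 4.** *For infinitely many $k$, there is an edge-weighted instance of planar group Steiner forest, with $k$ nets of two groups each, whose flow relaxation has integrality gap $\Omega(\log k/\log\log k)$.*

**1.3 Approach.** We maintain a fractional guess $x$ at an optimal solution. Treating $x$ as node lengths, we buy evenly spaced distance levels, which cut the graph into thin bands. Inside the bands we buy only shortest paths.

The main step is to charge these paths to an optimal solution. One component of that solution may serve many pairs of groups, but we let it pay for only one pair. We then show that, for each net, any solution either pays for one of $O(1)$ specified paths or meets a specified node set of small $x$-value. Hence either the paths we buy are cheap, or we learn a direction in which $x$ differs substantially from the optimum.

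**Related Work.** The ratio for node-weighted planar Steiner forest was improved by Moldenhauer [18] and by Berman and Yaroslavtsev [7]. For a single net of $k$ groups with node weights, an $O(\log k)$-approximation follows from the planar directed Steiner tree algorithm of Friggstad and Mousavi [13].

With $k$ nets of two groups, our problem is a case of *generalized connectivity*, which has polylogarithmic approximations in edge-weighted graphs [9,19]. With node weights, a polylogarithmic ratio follows from the $O(\log^6 k)$-approximation of Chekuri and Jain [10] for planar directed Steiner forest. To apply it, split the nets into $O(\log k)$ classes, in each of which no group is both a source and a sink.

Several of our tools are standard. Shifted distance levels go back to Baker [3] and to Klein, Plotkin, and Rao [16], and buying and contracting them to Klein [15]. Bags made of three paths come from Lipton and Tarjan [17] and Eppstein [12]. The outer loop is the round-or-cut method of Carr et al. [8], run with Agmon's relaxation method [1]. The inner loop is the hitting-set algorithm of Bar-Yehuda and Even [4]. The new ingredient is the charging argument behind Theorem 6.

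## 2 Node-Weighted Group Steiner Forest in Planar Graphs

For a node set $C$, let $N[C]$ consist of $C$ and its neighbors. We say that $C$ *reaches* the nodes of $N[C]$. For a vector $x$, we write $x(C)=\sum_{v\in C}x_v$.

**Terminals.** Subdivide the edges so that all weights $w$ are on nodes, and call the nodes of the resulting graph *Steiner nodes*. In the face of each group, place a new node, called a *terminal*, adjacent to the members of the group. The graph $G$ so obtained is planar, and each net is now a set of terminals. A set $X$ of Steiner nodes satisfies a net $D$ if some component of $G[X]$ reaches all of $D$. Solutions never contain terminals.

Add an isolated Steiner node $\rho$ of weight zero. We may also assume that $G$ is a simple triangulation. To arrange this, triangulate $G$, subdivide each added edge with a new terminal, and then join a new terminal inside each face to the whole boundary of that face. The new terminals belong to no net, so the problem is unchanged.

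We assume that the instance is feasible. After testing the set of all zero-weight Steiner nodes, we may also assume that $\mathrm{OPT}\ge1$.

**Schemes.** Let $x\ge0$ be a rational vector indexed by the Steiner nodes, and let $\varepsilon>0$ be rational. An *$\varepsilon$-scheme for $x$* has four parts.

1. A set $Z$ of Steiner nodes with $w(Z)\le (w\cdot x)/\varepsilon$.
2. A polynomial number of *items*. Each item $M$ has a set $P_M$ of Steiner nodes and a cost $c(M)=w(P_M)$. For a set $J$ of items, let $S(J)=Z\cup\bigcup_{M\in J}P_M$.
3. A rule by which each set $X$ of Steiner nodes *pays for* some items, of total cost at most $2w(X)$.
4. A polynomial-time *oracle*. Its input is a set $J$ of items and a net $D$ not satisfied by $S(J)$. It returns a set $\Gamma$ of Steiner nodes with $x(\Gamma)\le5000\varepsilon$ and a set $K$ of at most 40 items, none in $J$. Every $X$ that satisfies $D$ must meet $\Gamma$ or pay for an item of $K$.

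**Round-or-Cut Algorithm.** Let $\varepsilon=10^{-4}$. We try budgets $L=1,2,4,\ldots$ in turn. For a given $L$, treat the Steiner nodes of weight more than $L$ as terminals belonging to no net, and let $n$ be the number of remaining Steiner nodes. Start with $x=0$, and perform the following round up to $16n^2+1$ times.

1. If $w\cdot x>2L$, set $a\leftarrow-w/L$ and go to Step 5.
2. Compute an $\varepsilon$-scheme for $x$, and set $J\leftarrow\emptyset$.
3. For $i=1,2,\ldots$, while $S(J)$ fails to satisfy some net:
   - (a) Obtain $(\Gamma_i,K_i)$ from the oracle. If $K_i=\emptyset$, set $a\leftarrow\mathbf 1_{\Gamma_i}$ and go to Step 5.
   - (b) Set $y_i\leftarrow\min_{M\in K_i}\big(c(M)-\sum_{j<i:\,M\in K_j}y_j\big)$, and add to $J$ an item attaining the minimum.
4. Let $\sigma=\sum_i y_i$. If $\sigma\le8L$, return $S(J)$. Otherwise set $a\leftarrow\sum_i y_i\mathbf 1_{\Gamma_i}/\sigma$.
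5. Set $x\leftarrow\max\{0,\;x+a/(4n)\}$, coordinatewise.

**Theorem 5.** *If $\varepsilon$-schemes can be computed in polynomial time, then the algorithm runs in polynomial time and returns a feasible solution of weight at most $40640\,\mathrm{OPT}$.*

*Proof.* Step 3 maintains $\sum_{i:\,M\in K_i}y_i\le c(M)$ for every item, with equality for the items of $J$. Hence $c(J)\le40\sigma$, and any returned solution has weight at most $2L/\varepsilon+320L=20320L$. It suffices to show that every budget $L\ge\mathrm{OPT}$ leads to a return.

Let $X^*$ be an optimal solution, with indicator vector $\chi$. We claim that whenever Step 5 is reached,
$$a\cdot(\chi-x)\ge 1/4. \tag{1}$$
Coming from Step 1, the left side is $(w\cdot x-\mathrm{OPT})/L>1$. Coming from Step 3(a), we have $a\cdot\chi\ge1$ and $a\cdot x\le1/2$.

Coming from Step 4, we again have $a\cdot x\le1/2$. If $X^*$ misses $\Gamma_i$, then it pays for an item of $K_i$. Therefore
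$$\sum_{i:\,X^*\cap\Gamma_i=\emptyset}y_i\;\le\sum_{M\text{ paid for by }X^*}c(M)\;\le\;2L\;<\;\sigma/4 .$$
Thus $a\cdot\chi>3/4$, which proves (1).

In every case $\|a\|^2\le n$, and replacing negative coordinates by zero cannot move a vector away from $\chi$. By (1), Step 5 therefore decreases $\|\chi-x\|^2$ by at least $\frac1{8n}-\frac1{16n}=\frac1{16n}$. This quantity is initially at most $n$, so Step 5 is executed at most $16n^2$ times.

Each completed iteration of Step 3 adds a new item to $J$. The $y_i$ are integers bounded by the total weight, so all numbers have polynomial length. □

**Theorem 6.** *In a planar triangulation, an $\varepsilon$-scheme can be computed in polynomial time for every $x$ and $\varepsilon$.*

Theorems 5 and 6 together give Theorem 1. We now prove Theorem 6.

**Bands.** Set $x_v=0$ for terminals. Let $d(v)$ be the minimum $x$-value of a path from $\rho$ to $v$, and let $A$ be a corresponding shortest-path tree. A *root path* is a path of $A$ starting at $\rho$. Assign to each node the interval $I_v=(d(v)-x_v,\,d(v)]$.

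For $\theta\in[0,\varepsilon)$, let $Z$ consist of $\rho$ and all nodes whose intervals meet $\theta+\varepsilon\mathbb Z$. Terminals have empty intervals, so $Z$ contains none. For uniformly random $\theta$, a node $v\ne\rho$ lies in $Z$ with probability at most $x_v/\varepsilon$. Hence some $\theta$ gives $w(Z)\le(w\cdot x)/\varepsilon$. We can find such a $\theta$ by enumeration, since $Z$ changes only when $\theta$ passes an interval endpoint modulo $\varepsilon$.

Call the components of $G-Z$ *bands*, and the components of $G[Z]$ *rings*. The *holes* of a band $R$ are the components of $G-R$. Let $G_R$ be the planar graph obtained by contracting each hole to a node. The hole containing $\rho$ is denoted by $r$, and the others are *inner holes*.

For a set $X$ of Steiner nodes, let $X_R$ consist of $X\cap R$ and all inner holes. For a net $D$, let $D_R$ be its image in $G_R$. We say that $X$ *satisfies $D$ at $R$* if $|D_R|=1$ or some component of $G_R[X_R\cup\{r\}]$ reaches all of $D_R$.

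**Lemma 1.** *If $X$ satisfies $D$, then it satisfies $D$ at every band. The converse holds if $X\supseteq Z$.*

*Proof.* The first statement holds because contraction preserves connectivity.

For the converse, let $h$ be a hole of $R$. Both $h$ and $G-h$ are connected, so the edges between them form a cycle in the planar dual. Consecutive edges of this cycle lie on a common triangle, so their ends in $h$ are equal or adjacent. These ends belong to $Z$. Thus exactly one ring in each hole is adjacent to $R$. It follows that the bipartite adjacency graph of bands and rings is a tree, whose branches at $R$ correspond to the holes of $R$.

A connected subset of $X_R\cup\{r\}$ now *lifts* to a connected subset of $X$: replace each hole by its ring adjacent to $R$. Lifting preserves adjacency to the terminals of $R$.

If $D$ lies in a single band, one lift satisfies it. Otherwise, take the smallest subtree containing all bands that meet $D$. Each band $R$ of this subtree has $|D_R|\ge2$. It therefore provides a lift that reaches $D\cap R$ and contains every ring adjacent to $R$ in the subtree. The union of these lifts is connected and reaches all of $D$. □

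Let $T$ be the dual spanning tree complementary to $A$. Its vertices are the faces of $G$, and two faces are adjacent if they share an edge outside $A$.

**Lemma 2.** *For each band $R$, one can compute a tree decomposition $(B_f)_{f\in T}$ of $G_R$ in which every bag*

1. *is the union of the node sets of three paths of $G_R$;*
2. *has total $x$-value at most $3\varepsilon$ on its Steiner nodes; and*
3. *contains at most one inner hole.*

*Proof.* Assign to each face the root paths of its three corners. This is a tree decomposition of $G$. Indeed, every edge lies on a face, and a node $v$ is assigned to exactly those faces that have a corner in the subtree of $A$ rooted at $v$. A walk around that subtree, from one side of the parent edge of $v$ to the other, visits these faces and crosses only edges outside $A$. (The root $\rho$ is assigned to all faces.) Contracting the holes gives a tree decomposition of $G_R$.

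Define the *level* of $v$ to be $\lfloor(d(v)-\theta)/\varepsilon\rfloor$. If $u,v\in R$ are adjacent and $d(u)\le d(v)$, then $(d(u),d(v)]\subseteq I_v$. So all nodes of $R$ have the same level. Along a root path the level never decreases, and it increases on entering each node of $Z-\{\rho\}$. Hence a root path that leaves $R$ never returns.

The image of a root path thus consists of $r$, a possibly empty path in $R$, and possibly a final hole. This proves the first property. The intervals of its nodes in $R$ are consecutive and avoid $\theta+\varepsilon\mathbb Z$, which proves the second.

Finally, an inner hole in $B_f$ contains a corner of $f$. The corners are pairwise adjacent, so those outside $R$ lie in a single hole. □

**Items and Payments.** Fix a band $R$. Until the end of Lemma 8, we work in $G_R$.

Root $T$ arbitrarily, and let $\mathrm{top}(v)$ be the highest face whose bag contains $v$. Order the nodes by nondecreasing depth of $\mathrm{top}(v)$, breaking ties arbitrarily. The words *first* and *precedes* refer to this order.

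The *ports* are $r$ and the terminals of $R$. The *pieces* of $X$ are the components of $G_R[X_R]$. A piece contains no port, and it contains every inner hole that it reaches. We say that $X$ *serves* a set $M$ if some piece of $X$ reaches all of $M$.

An *item* of $R$ is a pair $M$, consisting either of two ports or of a port and an inner hole, that is served by some set. Let $P_M\subseteq R$ be a minimum-weight set serving $M$. It is found by a shortest-path computation in which inner holes have weight zero and ports cannot be passed through. Items of different bands are regarded as different.

A set $X$ pays for all items of cost zero, and also for the following.

- **(P1)** For each piece that reaches at least two ports, $X$ pays for the pair formed by the first two of them.
- **(P2)** For each piece $C$ whose first node is an inner hole $h$, and each component $C'$ of $C-h$ that reaches a port, $X$ pays for $\{p,h\}$, where $p$ is the first port reached by $C'$.

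The item in (P1) costs at most the weight of the piece, and the item in (P2) costs at most the weight of $C'$. Since the bands are disjoint, $X$ pays at most $2w(X)$ in total. It remains to construct the oracle.

**Meeting Connected Sets with Few Bags.** For a connected set $C$, the faces whose bags meet $C$ form a subtree $T_C$ of $T$. If $C$ reaches $u$, then $T_C$ and $T_{\{u\}}$ intersect.

**Lemma 3.** *Suppose that a connected set $C$ reaches $b$ and avoids $B_{\mathrm{top}(b)}$. Then every node of $N[C]$ that precedes $b$ lies in $B_{\mathrm{top}(b)}$.*

*Proof.* The subtree $T_C$ meets $T_{\{b\}}$ but omits $\mathrm{top}(b)$, so it consists of proper descendants of $\mathrm{top}(b)$. Let $u\in N[C]$ precede $b$. Then $T_{\{u\}}$ contains one of these descendants, and also a face no deeper than $\mathrm{top}(b)$. Hence it contains $\mathrm{top}(b)$. □

**Lemma 4.** *Given three disjoint connected sets, one can find at most two bags whose union meets every connected set that is disjoint from all three and adjacent to all three.*

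*Proof.* Consider the subtrees $T_C$ of the sets $C$ in question. No three of them are pairwise disjoint, since $G_R$ has no $K_{3,3}$ minor.

Pick a subtree whose highest face is deepest, and select that face. Every subtree meeting the picked one contains the selected face. Discard these subtrees and repeat. The picked subtrees are pairwise disjoint, so at most two faces are selected.

To find suitable bags in polynomial time, try all pairs. For each pair, delete the two bags and the three sets, and inspect the remaining components. □

The next lemma is the reason that it suffices to pay for the first ports.

**Lemma 5.** *For distinct nodes $a$ and $b$, one can find a set $F(a,b)$ of at most 19 faces with the following property. If a connected set $C$ reaches $a$ and $b$, contains neither, and avoids the bags of $F(a,b)$, then no node of $N[C]-\{a\}$ precedes $b$.*

*Proof.* By Lemma 2, $B_{\mathrm{top}(b)}-\{a,b\}$ is the union of at most nine paths. For each such path $Q$, apply Lemma 4 to $\{a\}$, $\{b\}$, and $Q$. Let $F(a,b)$ consist of $\mathrm{top}(b)$ and the at most 18 faces obtained.

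Suppose that $u\in N[C]-\{a\}$ precedes $b$. By Lemma 3, $u$ lies on one of the paths $Q$. Then $C$ is disjoint from and adjacent to each of $\{a\}$, $\{b\}$, and $Q$. So $C$ meets a chosen bag, a contradiction. □

**The Oracle.** A piece can meet a bag at an inner hole without using any Steiner node of the bag. To control this, define $\Phi(f)$ to consist of the Steiner nodes of $B_f$ and, if $B_f$ contains an inner hole $h$, the Steiner nodes of $B_{\mathrm{top}(h)}$. For a set $F$ of faces, let $\Phi(F)=\bigcup_{f\in F}\Phi(f)$. Lemma 2 gives
$$x(\Phi(F))\le6\varepsilon|F|. \tag{2}$$

**Lemma 6.** *If $X$ avoids $\Phi(f)$ and a piece $C$ of $X$ meets $B_f$, then $C\cap B_f$ consists of a single inner hole, which is the first node of $C$.*

*Proof.* The only node of $B_f$ that $C$ can contain is its unique inner hole $h$. Likewise, $C\cap B_{\mathrm{top}(h)}=\{h\}$. Each component of $C-h$ therefore reaches $h$ and avoids $B_{\mathrm{top}(h)}$. By Lemma 3, none of its nodes precedes $h$. □

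**Lemma 7.** *Let $h$ be an inner hole, and let $v\ne h$ be a port or an inner hole. One can find a set $F$ of at most 20 faces such that, if $X$ serves $\{v,h\}$ and avoids $\Phi(F)$, then $\{v,h\}$ is an item and $X$ pays for it.*

*Proof.* If $v$ is an inner hole, take $F=\{\mathrm{top}(h),\mathrm{top}(v)\}$. By Lemma 6, a piece containing both holes would have each of them as its first node. So no such $X$ exists.

If $v$ is a port, take $F=\{\mathrm{top}(h)\}\cup F(h,v)$. Let $C$ be the piece that contains $h$ and reaches $v$. By Lemma 6, $h$ is the first node of $C$, and $C-h$ avoids all bags of $F$.

If $v$ is adjacent to $h$, the item $\{v,h\}$ has cost zero. Otherwise, some component $C'$ of $C-h$ reaches both $v$ and $h$. By Lemma 5, $v$ is the first port reached by $C'$, so (P2) applies. □

**Lemma 8.** *Let $M$ be a set of at least two nodes, each a port or an inner hole, and let $S$ be a set that does not serve $M$. One can find a set $F$ of at most 399 faces and a set $K$ of at most 20 items, none served by $S$, such that every $X$ that serves $M$ and avoids $\Phi(F)$ pays for an item of $K$.*

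*Proof.* First choose a set $F_0$ of at most 19 faces.

- If $M$ contains an inner hole $h$, take $F_0=\{\mathrm{top}(h)\}$.
- If $M$ consists of at least three ports, apply Lemma 4 to three of them.
- If $M$ consists of two ports $a$ and $b$, with $a$ preceding $b$, take $F_0=F(a,b)$.

In the first two cases, every piece reaching all of $M$ meets a bag of $F_0$. In the third case, a piece that reaches both ports and avoids these bags has $a$ and $b$ as its first two ports, by Lemma 5.

The bags of $F_0$ contain at most 19 inner holes. For each such hole $h$, choose a node $v_h\in M$ that is not reached by the piece of $S$ containing $h$. This is possible because $S$ does not serve $M$. Then $v_h\ne h$, and $S$ does not serve $\{v_h,h\}$.

Let $F$ be the union of $F_0$ and the sets given by Lemma 7 for the pairs $\{v_h,h\}$. Then $|F|\le19+19\cdot20=399$. Let $K$ consist of those sets among $M$ and the pairs $\{v_h,h\}$ that are items.

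Suppose that $X$ avoids $\Phi(F)$ and has a piece $C$ reaching all of $M$. If $C$ avoids the bags of $F_0$, we are in the third case, and $X$ pays for $M$ by (P1). Otherwise, by Lemma 6, $C$ contains one of the holes $h$. Then $X$ serves $\{v_h,h\}$, and pays for it by Lemma 7. □

We can now finish the proof of Theorem 6. Suppose that $S=S(J)$ does not satisfy a net $D$. By Lemma 1, we can find a band $R$ at which $S$ does not satisfy $D$. Then $|D_R|\ge2$, and $S$ does not serve $D_R$. Moreover, some $v\in D_R$ is not reached by the component of $r$ in $G_R[S_R\cup\{r\}]$. Thus $v\notin N[\{r\}]$, and $S$ does not serve $\{v,r\}$.

Apply Lemma 8 to $D_R$ and to $\{v,r\}$, and let $F$ and $K$ be the unions of the resulting sets. The oracle returns $\Gamma=\Phi(F)$ and $K$. By (2), $x(\Gamma)\le6\cdot798\,\varepsilon<5000\varepsilon$. Also $|K|\le40$, and $K\cap J=\emptyset$ because $S$ serves every item of $J$.

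Let $X$ satisfy $D$. By Lemma 1, some component $C$ of $G_R[X_R\cup\{r\}]$ reaches all of $D_R$. If $r\notin C$, then $C$ is a piece, so $X$ serves $D_R$. If $r\in C$, then, since $v\notin N[\{r\}]$, some component of $C-r$ reaches both $v$ and $r$. That component is a piece, so $X$ serves $\{v,r\}$. In both cases, $X$ meets $\Gamma$ or pays for an item of $K$. This proves Theorem 6. □

*Proof of Theorem 2.* Run the algorithm with $\varepsilon=10^{-4}/q$. For each demand with a finite penalty, add an item whose cost is that penalty and which contributes no nodes to $S(J)$. A set $X$ pays for this item if it incurs the penalty. Thus $X$ pays at most twice its objective value in total.

Step 3 now continues while some demand has no net satisfied by $S(J)$ and has no penalty item in $J$. Call the oracle on each net of that demand, take the unions of the answers, and add the penalty item if there is one. This gives $x(\Gamma_i)\le1/2$ and $|K_i|\le40q+1$.

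An optimal solution either satisfies one of these nets or incurs the penalty. So it meets $\Gamma_i$ or pays for an item of $K_i$, and the proof of Theorem 5 applies. The returned solution has weight plus penalties at most $2L/\varepsilon+8(40q+1)L=O(q)\,\mathrm{OPT}$. □

## 3 Hardness of Approximation

In both lower bounds, we specify a feasible instance with unit-weight edges and groups of at least two nodes, and check that the graph remains planar when the terminals are added. To give each group its own face, draw a cycle through its members, closely surrounding the edges at its terminal. Give each new edge twice the total weight of the unit edges. No solution of weight less than $2\,\mathrm{OPT}$ uses a new edge, so we ignore these edges below.

*Proof of Theorem 3.* Let $H$ be a graph with $n$ vertices whose minimum vertex cover has size $\tau$. Create two nodes $s$ and $t$. For each vertex $u$ of $H$, create nodes $a_u,b_u,c_u,d_u$ and unit edges
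$$\alpha_u=sa_u,\qquad \beta_u=tb_u,\qquad \gamma_u=c_ud_u .$$
The groups are the two-element subsets of the triples $\{a_u,t,c_u\}$ and $\{s,b_u,d_u\}$.

If we draw each group as an edge, the gadget for $u$ is a triangular prism with $s$ and $t$ on a common face. The gadgets share only $s$ and $t$, so they can be drawn side by side in the plane.

The nets are listed below. The unit edges form two stars and a matching, from which the last column follows.

| For each | Groups of the net | Satisfied exactly when the solution contains |
|---|---|---|
| vertex $u$ | $\{a_u,c_u\}$, $\{s,d_u\}$ | $\alpha_u$ or $\gamma_u$ |
| vertex $u$ | $\{t,c_u\}$, $\{b_u,d_u\}$ | $\beta_u$ or $\gamma_u$ |
| ordered pair $(u,v)$ with $uv\in E(H)$ | $\{a_u,t\}$, $\{s,b_v\}$ | $\alpha_u$ or $\beta_v$ |

Given a vertex cover $U$, buy $\alpha_u$ and $\beta_u$ for $u\in U$, and buy $\gamma_u$ for $u\notin U$. This is feasible and has weight $n+|U|$.

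Conversely, a feasible solution buys at least one edge in each gadget, and if it buys only one, that edge is $\gamma_u$. By the last row of the table, the vertices whose gadgets contain at least two bought edges form a vertex cover. Hence $\mathrm{OPT}=n+\tau$, and a solution of weight $n+\ell$ yields a cover of size at most $\ell$.

If $H$ is cubic, then $\tau\ge n/2$, so a $(1+\delta)$-approximation yields a cover of size at most $(1+3\delta)\tau$. Vertex cover in cubic graphs has no approximation scheme unless P = NP [2]. This proves the first statement.

Under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish $\tau\le(1/2+\eta)n$ from $\tau\ge(1-\eta)n$ [14]. The corresponding optima are at most $(3/2+\eta)n$ and at least $(2-\eta)n$, which proves the second statement. □

## A The Flow Relaxation

We prove Theorem 4, using the convention from the start of Section 3. Fix $m\ge3$, and take a path of unit edges on the nodes $0,1,\ldots,m^m$. For $0\le j\le m$, a *$j$-block* is a subpath between consecutive multiples of $m^j$.

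For $j\ge1$, each $j$-block consists of $m$ *children*, which are $(j-1)$-blocks. Number their endpoints $0,\ldots,m$ from left to right. The even-numbered endpoints form the *upper group* of the block, and the odd-numbered endpoints form its *lower group*. These two groups form a net.

Either two blocks share at most an endpoint, or one lies within a child of the other. So the terminals of the upper groups can be drawn above the path, and those of the lower groups below it, without crossings.

Give every edge of the path capacity $1/m$. Each child of a block joins the two groups of that block, so each net can send $1/m$ units of flow along each of its $m$ children. The relaxation therefore has value at most $m^{m-1}$.

An integral solution must contain an entire child of every $j$-block with $j\ge1$. Fix an optimal solution, and let $z_j$ be the largest fraction of the edges of a $j$-block that it omits. Then $z_0\le1$ and $z_j\le(1-1/m)z_{j-1}$, so $z_m\le1/e$. Thus $\mathrm{OPT}\ge(1-1/e)m^m$, and the integrality gap is at least $(1-1/e)m$.

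There are $k=(m^m-1)/(m-1)\le m^m$ nets, so $m=\Omega(\log k/\log\log k)$. □
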